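# An Entropy Threshold for Gradient Descent on Random $k$-SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous SAT solvers replace each clause by a polynomial and pass the result to a numerical optimizer. We determine how far plain gradient descent goes on the sum of squared clause polynomials. Consider random $k$-SAT with $2^{ak}n$ clauses, where $0<a<1$ is fixed and $k$ is large, and use a polynomially small step size and no penalty term. From a random point of $\{-r,r\}^n$ with $0<r\le1$, gradient descent drives the objective to zero, and so finds a solution, if $a<1-H_2(\frac{1-r}2)$. Here $H_2$ is the binary entropy. If the inequality is strictly reversed, the objective stays of order $n$ forever. The negative half holds for every formula-independent start in the box $[-1,1]^n$, in terms of its average entropy. Starting at radius $1+d$, outside the box, works at exponentially higher densities than starting at radius $1-d$. We bound the running time only for $r=1$, where it is polynomial for all $k\ge3$ up to density $2^k/(11k^2)$. Finally, any fixed positive penalty makes gradient descent from these random starts fail at every positive density.

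## 1 Introduction

Random $k$-SAT is a standard test of algorithms for Boolean satisfiability (SAT). An algorithm is judged by the largest density, or number of clauses per variable, at which it succeeds. Solutions exist up to density $2^k\ln2-O(k)$ [1]. WalkSAT was shown to succeed at density $\Omega(2^k/k^2)$ [9], and later at $\Omega(2^k/k)$ [10]. The algorithm Fix reaches $(1-o_k(1))2^k\ln k/k$ [8], and low-degree algorithms cannot improve on this by more than a constant factor [6].

Another family of solvers uses continuous optimization. Gu's UniSAT model minimizes a sum of squared clause polynomials [11]. FourierSAT minimizes a sum of Walsh–Fourier expansions over the box $[-1,1]^n$ [14]. Zhang, Wu Fung, Kyrillidis, Osher and Vardi [16] removed the box by squaring the expansions and adding a penalty term, and they studied when soundness requires the penalty. In their experiments on random CNF formulas, the square formulation beat the linear one, removing the box helped gradient descent, and the penalty hurt.

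Existing theory does not explain these observations, because soundness says nothing about whether an optimizer reaches a global minimum. Gu, Gu and Du [11] give convergence rates for starts close to a solution, and the survey [12] reports average-case analyses of related solvers that use discrete flips. Karalias, Peltonen, Kostin and Jegelka [13] give convergence certificates for projected gradient descent on the linear formulation, and apply them to dense 3-coloring instances. We know of no earlier result that locates the density threshold of gradient descent itself on random $k$-SAT.

**Contribution.** For large $k$ and random starts in $\{-r,r\}^n$ with $r\le1$, we find the exact exponential order of this threshold for the penalty-free square formulation. The exponent is one minus the entropy of the starting point (Theorem 1). The upper bound holds for all formula-independent starts in the box (Theorem 2), and starting outside the box gives an exponential gain (Corollary 3). From a corner of the box, gradient descent runs in polynomial time at densities within a factor $O(k^2)$ of the satisfiability threshold (Theorem 4). With a positive penalty, or with the linear formulation, it fails from random starts at every density (Theorem 5).

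## 2 Notation and Preliminaries

### 2.1 Random Formulas

The formula $\Phi$ has $n$ variables and $m$ independent clauses. Each clause has $k$ distinct uniformly random variables with uniformly random signs. "With high probability" (w.h.p.) refers to $n\to\infty$ with $k$ fixed. We write $H(y)=-y\ln y-(1-y)\ln(1-y)$ and $H_2=H/\ln2$. Angle brackets $\langle\cdot\rangle$ denote an average over the $n$ variables.

### 2.2 Formulations and Gradient Descent

As in [16], $x_i=-1$ means True, and a real point is rounded by $\mathrm{sgn}$. We use the coordinates $y_i=(1+x_i)/2$, in which the box is $[0,1]^n$. For a literal $l$ on variable $i$, put $q_l=y_i$ if $l$ is positive and $q_l=1-y_i$ otherwise. The Walsh–Fourier expansion of a clause $c$ is $\mathrm{FE}_c=\prod_{l\in c}q_l$, and its *weight* is $w_c=\mathrm{FE}_c^2$. The linear, square and penalized formulations are
$$F^{lin}=\sum_c\mathrm{FE}_c,\qquad F=\sum_cw_c,\qquad F_\alpha=F+\alpha\sum_i(x_i^2-1)^2 .$$
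If $w_c<4^{-k}$, then some literal of $c$ has $|q_l|<1/2$, so $\mathrm{sgn}(x)$ satisfies $c$.

Gradient descent (GD) is the iteration $y\leftarrow y-\eta\nabla F(y)$, in exact arithmetic. Throughout, $\eta=n^{-\gamma}$ for an arbitrary fixed $\gamma>0$. We say that GD *solves* $\Phi$ if $F\to0$ along the iterates. All late iterates then round to solutions. We say that GD is *trapped* if $F\ge5^{-k}n$ at every iterate.

## 3 The Starting Point: When Does Gradient Descent Succeed?

All proofs appear in the appendix. Define
$$\theta_r=\frac{1-r}2\quad(0<r\le1),\qquad\theta_r=\frac{(r-1)^2}{2(r^2+1)}\quad(r>1).$$

**Theorem 1 (Entropy threshold).** *Fix $0<a<1$ and $r>0$. Let $k\ge k_0(a,r)$ and $m=\lfloor2^{ak}n\rfloor$. Run GD on $F$ from a uniformly random $x\in\{-r,r\}^n$.*

*(a) If $a<1-H_2(\theta_r)$, then w.h.p. GD solves $\Phi$.*

*(b) If $r\le1$ and $a>1-H_2(\theta_r)$, then w.h.p. GD is trapped.*

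Part (b) is a special case of the next theorem.

**Theorem 2 (Entropy bound for all starts in the box).** *Fix $0<a<1$ and $\varepsilon>0$. Let $k\ge k_0(a,\varepsilon)$ and $m=\lfloor2^{ak}n\rfloor$. If $y^0\in[0,1]^n$ is independent of $\Phi$ and $a\ge1-\langle H_2(y_i^0)\rangle+\varepsilon$, then w.h.p. GD on $F$ from $y^0$ is trapped.*

These formulas are satisfiable w.h.p., so a trapped run misses the global minimum by $\Omega(n)$. We have $\int_0^1H=1/2$, and $\theta_{1+d}<\theta_{1-d}$ for $0<d<1$. This gives two consequences.

**Corollary 3.** *For large $k$, the following hold w.h.p.*

*(i) From a uniform point of the box, GD is trapped at density $\beta^k$, for any fixed $\beta$ with $2/\sqrt e<\beta<2$.*

*(ii) For each fixed $0<d<1$ there is an interval of exponents $a$ at which GD is trapped from radius $1-d$ but solves $\Phi$ from radius $1+d$.*

**Example.** For large $k$, GD from radius $1/2$ is trapped at density $1.15^k$. From radius $3/2$ it still succeeds at density $1.69^k$.

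To see where the threshold comes from, rename the literals so that all $y_i$ start at a common value $z\in(0,1/2)$. Define $\theta<1/2$ by $H_2(\theta)=1-a$. Clauses with a fraction of positive literals noticeably below $\theta$ are too rare to move most variables. Those with a noticeably larger fraction are much lighter. The remaining clauses have weight about $(z^\theta(1-z)^{1-\theta})^{2k}$, which peaks at $z=\theta$. So the point should slide toward the corner if $z<\theta$, and toward the center if $z>\theta$.

The main difficulty is to prove that the coordinates stay together. About $n/k$ clauses suffice to cover the variables, so a few exceptional clauses could steer the whole trajectory. We exclude this by sorting the clauses by the total force they exert. In that order, their occurrences at a random variable are close to a Poisson process in relative entropy.

Theorem 1 gives no running time. From a corner we can bound it, for every clause length.

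**Theorem 4 (Polynomial time from a corner).** *Let $k\ge3$ and $m\le2^kn/(11k^2)$. Run GD on $F$ from a point of $\{-1,1\}^n$ independent of $\Phi$. W.h.p. some iterate among the first $n^{O_{k,\gamma}(1)}$ rounds to a solution. For $k\ge4$, the first $n^{\gamma+o(1)}$ iterates suffice.*

## 4 The Penalty Term: When Is It Harmful?

Clauses do not need the penalty for soundness [16]. The next theorem shows that any fixed positive penalty destroys the guarantees above.

**Theorem 5 (Penalties fail at every density).** *Fix $k\ge3$, a density $\Delta>0$ and $\alpha>0$, and let $m=\lfloor\Delta n\rfloor$. Draw the initial $x_i$ independently from a fixed bounded symmetric law other than the point mass at $0$. With probability $1-e^{-\Omega(n)}$, no iterate of GD on $F_\alpha$ rounds to a solution. If the law is supported on $[-1,1]$, the same holds for projected GD on $F^{lin}$.*

Hence $e^{o(n)}$ restarts do not help either.

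## 5 Conclusion and Future Directions

For random starts of fixed radius in the box and large $k$, entropy determines the exponential order of the density at which penalty-free GD stops solving random $k$-SAT. Several questions remain open. We have not shown that Theorem 2 is tight for the uniform start, or that Theorem 1(a) is tight for $r>1$. We have no time bound for $r\neq1$. Trapping concerns the objective value, and does not by itself exclude a lucky rounding. It would also be interesting to treat Adam, and constraints other than clauses.

## A Proofs

### A.1 Basic Facts

We write $o_k(1)$ for a quantity bounded, for large $n$, by a function of $k$ that tends to $0$.

As a function of $y_i$ alone, $F=A_iy_i^2+B_i(1-y_i)^2+\text{const}$, with $A_i,B_i\ge0$. The *flow* $\dot y=-\frac12\nabla F$ reads
$$\dot y_i=\sum_{c\ni\neg i}\frac{w_c}{1-y_i}-\sum_{c\ni+i}\frac{w_c}{y_i},$$
where the sums run over the negative and positive occurrences of $i$. It moves $y_i$ toward a point of $[0,1]$, so it preserves each cube $[y_-,1]^n$ with $y_-\le0$. W.h.p. every variable has $o(\ln n)$ occurrences. On a fixed such cube, $\nabla F$ is then $o(\ln n)$-Lipschitz in $\ell_2$ and in $\ell_\infty$. For large $n$ this gives two facts.

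* **(G1)** GD preserves the cube, $F$ is non-increasing along the segment between consecutive iterates, and each step lowers $F$ by at least $\eta\|\nabla F\|_2^2/2$.
* **(G2)** Over any time independent of $n$, GD stays within $\eta n^{o(1)}$ of the flow in $\ell_\infty$, by Grönwall's inequality.

A variable is *private* in a set of clauses if it occurs in exactly one of them. The next lemma is a standard expansion estimate.

**Lemma 6.** *For $0<\varphi\le1/2$ there is $\sigma>0$ such that, for large $k$ and $m\le2^kn$, the following hold w.h.p.*

*(i) Every nonempty set of at most $\sigma n/k$ clauses has a private variable.*

*(ii) Mark $s_0\le\varphi\sigma n/3$ "seed" variables at arbitrary times. Whenever a clause has at least $\varphi k$ marked variables, mark it and all its variables. Then at most $2s_0/(\varphi k)$ clauses are marked.*

*Proof.* Let $s\le\sigma n/k$ and $u=2ks/n$. If $s$ clauses span fewer than $(1-\varphi/2)ks$ variables, then at least $\varphi ks/2$ of their positions repeat an earlier variable. The expected number of such sets is at most
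$$(em/s)^s\,2^{ks}u^{\varphi ks/2}\le(2ek4^ku^{\varphi k/2-1})^s\le u^{2s}$$
for small $\sigma$ and large $k$. The sum over $s$ tends to $0$, which proves (i). In (ii), the first $s$ marked clauses span at most $s_0+(1-\varphi)ks$ variables. Hence $s\le\sigma n/k$ forces $s\le2s_0/(\varphi k)\le\frac23\sigma n/k$. ∎

### A.2 Proof of Theorem 1

**Theorem 1(a) (restated).** *If $a<1-H_2(\theta_r)$ and $k$ is large, then w.h.p. GD from radius $r$ solves $\Phi$.*

Part (b) follows from Theorem 2. By sign symmetry, assume that every $y_i$ starts at $z_*=(1-r)/2$. We work in the cube $[\min(0,z_*),1]^n$. Define $\theta\in(0,1/2)$ by $H_2(\theta)=1-a$, so that $\theta>\theta_r$. Let $\theta_c$ be the fraction of positive literals in $c$, and let $d_c=(\theta_c-\theta)_+$. W.h.p., for every $j$,
$$\#\{c:\theta_c=j/k\}\le2n\,e^{k(H(j/k)-H(\theta))}.\tag{1}$$
By concavity, $H(\theta_c)-H(\theta)\le H'(\theta)d_c$. Call $c$ *poor* if $\theta_c<\theta-k^{-1/3}$. By (1), the poor clauses cover $o_k(1)n$ variables.

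We first show that it is enough to get near the corner.

**Lemma 7.** *There is $\zeta=\zeta(\theta)>0$ such that, for large $k$, w.h.p. GD solves $\Phi$ from every point of the cube with $\langle y_i^2\rangle\le2\zeta^2$.*

*Proof.* Run the marking process of Lemma 6 with $\varphi=\theta/5$. The seeds are the variables of poor clauses and, before each step, all unmarked variables with $y_i>\varphi$. Unmarked variables occur only in unmarked clauses and have $y_i/(1-y_i)\le2\varphi$. An unmarked clause has at least $3\varphi k$ positive literals on unmarked variables. Therefore
$$\sum_{i\text{ unmarked}}y_i\,\partial_iF\ \ge\ 2\varphi kW,\qquad W:=\sum_{c\text{ unmarked}}w_c .$$
So a step changes $P=\sum_{i\text{ unmarked}}y_i^2$ by at most $-4\eta\varphi kW+\eta^2\|\nabla F\|_2^2$. By (G1), the last terms sum to $O_k(\eta n)$ over the whole run.

Each seed with $y_i>\varphi$ lowers $P$ by at least $\varphi^2$, so there are at most $3\zeta^2n/\varphi^2$ such seeds. For small $\zeta$, Lemma 6(ii) then shows that at most $\sigma n/k$ clauses are ever marked. Also $W$ is summable over the steps, and $\nabla F\to0$ by (G1).

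Thus any limit point is critical, and all its clauses of nonzero weight are marked. If there were such clauses, Lemma 6(i) would give a variable private among them. Its partial derivative would be nonzero, because clauses of weight zero have zero gradient. Hence $F\to0$. ∎

Assume from now on that $|z_*|>\zeta$. Let $Z$ be the interval between $z_*$ and $\mathrm{sgn}(z_*)\zeta/2$. The letter $C$ denotes constants depending only on $r$ and $\theta$. We choose a small constant $\kappa$, then a much smaller constant $h\le\kappa^3$, and then take $k$ large. **The constants $C$ do not depend on $\kappa$ or $h$.**

**Lemma 8.** *There is a constant $\beta_0>0$ such that w.h.p. the following holds. Let $G$ be any set of $(1-\beta)n$ variables with $\beta\le\beta_0$, and let $y_i$ be within $\zeta/4$ of $Z$ for all $i\in G$. Then the total weight $F_G$ of the clauses inside $G$ satisfies*
$$\frac1{2k}\ln\frac{F_G}n\ \ge\ \frac1{|G|}\sum_{i\in G}\bigl(\theta\ln|y_i|+(1-\theta)\ln(1-y_i)\bigr)-C\beta-o_k(1).$$

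*Proof.* Fix $G$ and $y$, and put $j=\lceil(\theta+C_0\beta+k^{-1/3})k\rceil$. The expected number of clauses inside $G$ with $j$ positive literals is at least
$$\frac{n\,e^{k(H(j/k)-H(\theta))}(1-\beta)^k}{2(k+1)}\ \ge\ n\,e^{k^{2/3}/C},$$
provided $C_0$ is large and $\beta_0$ is small. For such a clause, $\ln w_c$ has variance at most $Ck$. With probability at least $1/2$, it is therefore within $C\sqrt k$ of its mean.

By Chernoff's bound, at least $n$ clauses have all these properties, except with probability $\exp(-ne^{k^{2/3}/C}/16)$. Take a union bound over the $(Ck)^n$ choices of $G$ and of $y$ on a grid of mesh $1/k$. Rounding $y$ to this grid changes $\ln w_c$ by at most $C$. ∎

A *schedule* is a family of continuous non-decreasing functions $J_c:[t_0,t_1]\to[0,\kappa]$, one per clause, with $J_c(t_0)=0$. It defines the *loads*
$$I_i^+=\sum_{c\ni+i}J_c,\qquad I_i^-=\sum_{c\ni\neg i}J_c,\qquad I_i=I_i^++I_i^- .$$
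Their averages over $i$ are denoted $\Lambda^+,\Lambda^-,\Lambda$. Given $z_0\in Z$, put
$$S_i=\sup_{t,\pm}|I_i^\pm-\Lambda^\pm|,\qquad Y_i=\frac{I_i^--\Lambda^-}{1-z_0}-\frac{I_i^+-\Lambda^+}{z_0},$$
$$Q=\frac kn\sum_cJ_c(t_1)^2,\qquad R=\frac kn\sum_cJ_c(t_1)\,d_c,\qquad U=Q+R .$$
The quantity $Q$ measures how concentrated the schedule is, and $R$ measures its use of clauses from the exponentially larger classes $\theta_c>\theta$. The next lemma holds for all schedules at once, so it applies to one that depends on $\Phi$.

**Lemma 9.** *W.h.p., for every $z_0\in Z$ and every schedule with $\Lambda(t_1)=h$,*
$$\langle(S_i\wedge\kappa)^2\rangle\le CU+o_k(1),\tag{L1}$$
$$Q\le C\langle(|Y_i(t_1)|\wedge\kappa)^2\rangle+C\sqrt\kappa\,U+o_k(1),\tag{L2}$$
$$\langle(I_i(t_1)-\kappa)_+\rangle\le\kappa U+o_k(1).\tag{L3}$$

*Proof.* **Step 1: few clauses and few classes.** Take $N=\lceil k^{1/10}\rceil$ grid times, ending at $t_1$, at which $\Lambda=h/N,2h/N,\dots,h$. By monotonicity, restricting the supremum in $S_i$ to these times changes it by at most $h/N$. We may thus regard each $J_c$ as a vector in $[0,\kappa]^N$.

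Let $\iota=k^{-1/2}$. If $0<J_c(t_1)<\iota$, multiply $J_c$ by $\iota/J_c(t_1)$ with probability $J_c(t_1)/\iota$, and otherwise set it to zero. Do this independently for all such $c$. Each grid load of variable $i$ changes by a centered amount of variance at most $\iota I_i(t_1)$. Since $N\iota=o_k(1)$, there is an outcome in which $Q$ and $R$ change by $o_k(1)$ and the largest change in a grid load is $o_k(1)$ on average over $i$.

Next round all entries down to multiples of $1/k$. This changes each load by at most $k^{-1/2}I_i(t_1)$, and changes $Q$ and $R$ by $o_k(1)$. The averaged quantities in (L1)–(L3) are Lipschitz in the loads, so it suffices to treat the new schedule.

Now $\Lambda(t_1)\le2h$, and at most $n/\sqrt k$ clauses have $J_c\ne0$. Group these clauses by their vectors into at most $\Gamma=(k+1)^N$ *classes*. Number the classes $g=1,2,\dots$ in decreasing order of their final values $J_g$.

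**Step 2: occurrences are nearly Poisson.** For a uniformly random variable, let $N_g^\pm$ count its positive and negative occurrences in class $g$, and let $\mu_g^\pm$ be the means. Let $\mathrm{KL}_g$ be the relative entropy of $(N_{g'}^\pm)_{g'\le g}$ with respect to independent Poisson variables with the same means. We claim that w.h.p., for all such systems of classes and all $g$,
$$\mathrm{KL}_g\le H'(\theta)\,\frac kn\sum_{c\text{ in classes }\le g}d_c+k^{-1/4}.\tag{2}$$

Fix $M\le n/\sqrt k$ clause indices, their classes and their values $\theta_c$. There are at most $(em\Gamma(k+1)/M)^M$ choices. The prescribed values $\theta_c$ occur with probability at most $\prod_c2^{-k}e^{kH(\theta_c)}$.

Condition on the signs. Up to a factor $O_k(1)$ in probability, the variables filling the positions are independent and uniform. The occurrence counts are then independent Poisson variables conditioned on their totals, and the conditioning event has probability $n^{-O_k(1)}$. So a given empirical law with relative entropy $\mathrm{KL}$ has probability at most $n^{O_k(1)}e^{-n\mathrm{KL}}$. There are $e^{o(n)}$ empirical laws with all counts at most $\ln n$.

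Since $m2^{-k}\le ne^{-kH(\theta)}$, the probability that (2) fails is at most
$$o(1)+e^{o(n)}\sum_M\bigl(en\Gamma(k+1)/M\bigr)^Me^{-nk^{-1/4}}.$$
This tends to $0$, because each power is $\exp(O(nk^{-2/5}\ln k))$.

**Step 3: coupling.** We turn (2) into a coupling, in the spirit of [15]. Place $N_g^\pm$ points of sign $\pm$ uniformly in $(g-1,g]$. This gives a point process $\mathcal N$, and each load is the sum of the class vectors over its points of one sign. Let $\mu$ be the mean measure of $\mathcal N$, and let $J=J_g$ on $(g-1,g]$. Then $\int J\,d\mu\le2h$ and $\int J^2d\mu=Q$.

We use two standard facts.

* A point process whose law is absolutely continuous with respect to $\mathrm{Poisson}(\mu)$ has a predictable intensity $\lambda\,d\mu$. Its relative entropy on $[0,g]$ equals $\mathbb E\int_{[0,g]}\ell(\lambda)\,d\mu$, where $\ell(\lambda)=\lambda\ln\lambda-\lambda+1$ [4].
* Such a process can be realized as the points of height at most $\lambda$ in a Poisson process with mean measure $\mu\otimes\mathrm{Lebesgue}$ [5].

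Put $\mathcal E=\int J\ell(\lambda)\,d\mu$. Since the $J_g$ decrease, summation by parts and (2) give
$$\mathbb E\,\mathcal E=\sum_g(J_g-J_{g+1})\mathrm{KL}_g\le CR+o_k(1),$$
where the value following the last class is $0$.

Let $\mathcal N'$ be the Poisson process of points of height at most $1$. Let $A$ be the sum of $J$ over the points lying in exactly one of $\mathcal N,\mathcal N'$. The loads of the two processes differ by at most $A$.

We have $|\lambda-1|\le C(\sqrt{\ell(\lambda)}+\ell(\lambda))$. By Cauchy–Schwarz, the compensator $\hat A=\int J|\lambda-1|\,d\mu$ is at most $C(\sqrt{h\mathcal E}+\mathcal E)$. Hence $(\hat A\wedge\kappa)^2\le C\kappa\mathcal E$. Similarly,
$$\mathbb E(A-\hat A)^2=\mathbb E\int J^2|\lambda-1|\,d\mu\le C\bigl(\sqrt{\kappa Q\,\mathbb E\mathcal E}+\kappa\,\mathbb E\mathcal E\bigr).$$
Together these give
$$\mathbb E(A\wedge\kappa)^2\le C\sqrt\kappa\,U+o_k(1).\tag{3}$$

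**Step 4: the three inequalities.** Let $S'$ and $Y'$ be the analogues of $S_i$ and $Y_i(t_1)$ for $\mathcal N'$.

For (L1), give each point of class $g$ an independent grid time with distribution function $J_g(t)/J_g$, and let it deliver its whole load at that time. The resulting centered loads are martingales in $t$ of variance at most $Q$. Their conditional expectations given $\mathcal N'$ are the centered loads of $\mathcal N'$. The inequalities of Jensen and Doob give $\mathbb ES'^2\le8Q$. With (3), this proves (L1).

For (L2), note that $Y'$ is a centered Poisson sum with jumps at most $C\kappa$. Its variance $v$ lies in $[Q/C,CQ]$, and $Q\le2h\kappa\le\kappa^2$. Hence $\mathbb EY'^4\le C_1\kappa^2v$ for a constant $C_1$. At least half of the variance therefore comes from the event $Y'^2\le2C_1\kappa^2$, so $\mathbb E(|Y'|\wedge\kappa)^2\ge Q/C$. With (3), this proves (L2).

For (L3), let $K=h^{-1/4}$. The points of $\mathcal N$ above height $K$ carry expected load
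$$\mathbb E\int J(\lambda-K)_+\,d\mu\le\frac{\mathbb E\mathcal E}{\ln K-1}.$$
All Poisson points below height $K$ together carry a load $I^K$ with mean $u\le2Kh\le\kappa/4$ and variance $KQ$.

Add these points in order. The sum passes $\kappa/2$ with probability at most $16KQ/\kappa^2$, and afterwards grows by at most $u$ in expectation. At the moment of passing, it can exceed $\kappa$ only through a jump larger than $\kappa/2$, and then by no more than the sum before that jump. The expected number of such jumps is at most $4KQ/\kappa^2$. Thus
$$\mathbb E(I^K-\kappa)_+\le20uKQ/\kappa^2\le40\sqrt h\,Q/\kappa^2 .$$
For $h$ small in terms of $\kappa$, (L3) follows. ∎

**Lemma 10.** *W.h.p. the following holds. Suppose that at time $t_0$ the flow has $\langle(y_i-z_0)^2\rangle=o_k(1)$, where $z_0\in Z$ and $|z_0|\ge\zeta$. Then at some time $t_1\le t_0+e^{Ck}$ it has $\langle(y_i-z_1)^2\rangle=o_k(1)$, where $z_1\in Z$ and $|z_1|\le|z_0|-h/C$.*

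*Proof.* **Setup.** For some $\omega=o_k(1)$, all but $\omega n$ variables are within $\omega$ of $z_0$ and lie in no poor clause. Call these variables *regular*. Put $J_c=0$ for poor clauses, and $J_c(t)=\kappa\wedge\int_{t_0}^tw_c$ for the others.

A clause is *running* while it is not poor and $J_c<\kappa$. A variable is *good* while it is regular and $I_i<\kappa$. Every clause containing a good variable is running. Let $t_1$ be the first time at which $\Lambda=h$.

Define $z(t)$ by $z(t_0)=z_0$ and
$$dz=\frac{d\Lambda^-}{1-z}-\frac{d\Lambda^+}z=\frac kn\sum_cv(\theta_c)\,dJ_c,\qquad v(s)=\frac{z-s}{z(1-z)} .$$
Since $z_*<\theta$ and running clauses are not poor, $|z|$ decreases at a rate between $1/C$ and $C$ per unit of $\Lambda$. Thus $z_1=z(t_1)$ has the required position.

A good variable obeys $dy_i=dI_i^-/(1-y_i)-dI_i^+/y_i$, so it stays within $C\kappa\le\zeta/4$ of $z$. While $\Lambda\le h$, at most $(\omega+h/\kappa)n$ variables are not good. Lemma 8 therefore gives $d\Lambda/dt\ge e^{-Ck}$, and hence $t_1\le t_0+e^{Ck}$.

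For regular $i$, let $\tau_i$ be the time at which it stops being good, capped at $t_1$, and put $D_i(t)=(y_i-z)(t\wedge\tau_i)$. For other $i$, put $D_i=0$. While $i$ is good,
$$dD_i=\frac{d(I_i^--\Lambda^-)}{1-z}-\frac{d(I_i^+-\Lambda^+)}z+O(|D_i|)\,dI_i .$$
Integrate by parts, using that $z$ has total variation at most $Ch$ and that $I_i\le\kappa$. For regular $i$ we get
$$\sup_t|D_i|\le C(S_i\wedge\kappa)+C\omega,\qquad|D_i(t_1)-Y_i(\tau_i)|\le C\kappa(S_i\wedge\kappa)+C\omega.\tag{4}$$
Let $V=\langle D_i^2\rangle$, and let $\beta$ be the fraction of variables that are not good at $t_1$. If $I_i(t_1)\ge\kappa$, then $S_i\ge\kappa/3$. So (L1) gives
$$\langle\sup\nolimits_tD_i^2\rangle\le CU+o_k(1),\qquad\beta\le CU/\kappa^2+o_k(1).\tag{5}$$
It remains to prove that $U=o_k(1)$.

**Growth of $V$.** This step plays the role of the evolution variational inequality for gradient flows [3]. At a given time, let $F'$ be the total weight of the running clauses. Put $p_c=w_c/F'$ on these clauses, so that $\frac kn\,dJ_c=p_c\,d\Lambda$. Let $\bar D=\langle D_i\mathbf 1_{i\text{ good}}\rangle$. With sums over the good variables of $c$, define
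$$L_c=\frac1k\Bigl(\sum_{+i\in c}\frac{D_i}z-\sum_{\neg i\in c}\frac{D_i}{1-z}\Bigr),\qquad e_c=\frac1k\Bigl(\sum_{i\in c}D_i^2+\#\{i\in c\text{ not good}\}\Bigr).$$
The equations for $y_i$ and $z$ give
$$\tfrac12\,dV\le\sum_cp_c\bigl(-L_c-\bar Dv(\theta_c)+Ce_c\bigr)\,d\Lambda.\tag{6}$$

Let $f(s)=s\ln|z|+(1-s)\ln(1-z)$. Taylor expansion and Lemma 8 give
$$\frac{\ln w_c}{2k}\le f(\theta_c)+L_c+Ce_c,\qquad\frac{\ln(F'/n)}{2k}\ge f(\theta)-\bar Dv(\theta)-C(V+\beta)-o_k(1).$$
By (1), the numbers $e^{-k(H(\theta_c)-H(\theta))}/(2(k+1)n)$ sum to at most $1$. Gibbs' inequality therefore gives
$$-\sum_cp_c\ln p_c\le\ln(2(k+1)n)+kH'(\theta)\sum_cp_cd_c .$$
Insert these three bounds into the identity $\sum p_c\ln w_c=\ln F'+\sum p_c\ln p_c$. This bounds $-\sum p_cL_c$ from above. Since $|\bar D|\le C\kappa$, and $\theta_c-\theta=d_c+o_k(1)$ for running clauses, (6) becomes
$$\tfrac12\,dV\le\Bigl(-(\psi-C\kappa)\sum_cp_cd_c+C\Bigl(V+\beta+\sum_cp_ce_c\Bigr)+o_k(1)\Bigr)d\Lambda,$$
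where
$$\psi=\ln\frac{1-z}{|z|}-\frac12H'(\theta).$$

We have $\psi\ge1/C$. For $r<1$ this follows from $z<\theta$ and $H'(\theta)=\ln\frac{1-\theta}\theta$. For $r>1$ it follows from $\theta>\theta_r$ and $\ln\frac{1-z}{|z|}\ge\ln\frac{r+1}{r-1}=\frac12H'(\theta_r)$.

Regrouping by variables,
$$\int\sum_cp_ce_c\,d\Lambda\le\kappa\langle\sup\nolimits_tD_i^2\rangle+\langle(I_i(t_1)-\kappa)_+\rangle+\omega .$$
Also $\int\sum_cp_cd_c\,d\Lambda=R$. Integrating, and using (5), (L3) and $h\le\kappa^3$, we obtain
$$V(t_1)+R\le C\kappa U+o_k(1).\tag{7}$$

**Closing the estimate.** For regular $i$,
$$|Y_i(t_1)-Y_i(\tau_i)|\le C(I_i(t_1)-\kappa)_++Ch\mathbf 1_{\tau_i<t_1}.$$
Combine this with (4), (5), (7), (L1) and (L3). The result is
$$\langle(|Y_i(t_1)|\wedge\kappa)^2\rangle\le C\kappa U+o_k(1).$$
Now (L2) and (7) give $U\le C\sqrt\kappa\,U+o_k(1)$. For small $\kappa$ this forces $U=o_k(1)$. By (5), at time $t_1$ we have $\langle(y_i-z_1)^2\rangle\le V(t_1)+C\beta=o_k(1)$. ∎

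*Proof of Theorem 1(a).* Apply Lemma 10 at most $C/h$ times, until $|z|\le\zeta$. The number of applications does not depend on $k$, so the error remains $o_k(1)$. The elapsed time is bounded independently of $n$. By (G2), GD reaches a point with $\langle y_i^2\rangle\le2\zeta^2$, and Lemma 7 finishes the proof. ∎

### A.3 Proof of Theorem 2

Put $b=(1-a)\ln2$ and $\mathcal H(y)=\langle H(y_i)\rangle$. Ignoring rounding, $m2^{-k}=ne^{-bk}$. We rescale $\varepsilon$ to natural logarithms.

**Theorem 2 (restated).** *If $y^0\in[0,1]^n$ is independent of $\Phi$, $\mathcal H(y^0)\ge b+\varepsilon$ and $k$ is large, then w.h.p. GD from $y^0$ is trapped.*

We exhibit a barrier near $\mathcal H=b$. We then show that the flow drops below its height before most variables have moved.

**Lemma 11.** *For large $k$, w.h.p. every $y\in[0,1]^n$ with $\mathcal H(y)\ge b+4/\sqrt k$ satisfies $F(y)\ge n\exp(-bk-k\mathcal H(y)-3\sqrt k)$.*

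*Proof.* Fix $y$ with $\mathcal H=\mathcal H(y)\ge b+3/\sqrt k$. A random clause has $\mathbb E\,\mathrm{FE}_c=2^{-k}$. Reweight its law by $2^k\mathrm{FE}_c$. The variables remain uniform, and variable $i$ appears positively with probability $y_i$. So $-\ln\mathrm{FE}_c$ now has mean $k\mathcal H$. Its variance is at most $1.1k$, because $q\ln^2q\le0.55$ and sampling without replacement gives nonpositive covariances.

Let $\Sigma$ be the sum of $\mathrm{FE}_c$ over the clauses with $|\ln\mathrm{FE}_c+k\mathcal H|\le2\sqrt k$. Chebyshev's inequality gives $\mathbb E\Sigma\ge0.7ne^{-bk}$, and each term is at most $e^{-bk-\sqrt k}$. By Chernoff's bound, $\Sigma\ge ne^{-bk}/3$ except with probability $\exp(-ne^{\sqrt k}/12)$. Moreover $F\ge e^{-k\mathcal H-2\sqrt k}\,\Sigma$.

Take a union bound over the grid of mesh $8^{-k}$. Rounding to this grid changes $k\mathcal H$ by at most $1$. It changes $\sqrt F$ by at most $\sqrt m\,k8^{-k}$, which is negligible against the lower bound $\sqrt m\,2^{-k}e^{-\sqrt k}/2$ at grid points. ∎

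*Proof of Theorem 2.* **Heavy clauses are rare.** Condition on $y^0$. Put $s=\varepsilon/4$, $\xi=s^2/8$ and $T=e^{(2b+\xi)k}$. For $y\in[0,1]$ we have $y^{1+s}+(1-y)^{1+s}\le1-sH(y)+s^2$. Hence there is $\delta=\delta(\varepsilon)\in(0,1/2)$ with $H(\delta)\le\varepsilon/4$ and
$$\bigl\langle(y_i^0+\delta)^{1+s}+(1-y_i^0+\delta)^{1+s}\bigr\rangle\le e^{-sb-2s^2}.$$
Define $X_c=e^{(2b+3\xi)k}\prod_{l\in c}(q_l(y^0)+\delta)^2$. Since $1\wedge X\le X^{(1+s)/2}$, every variable $i$ satisfies
$$\mathbb E\sum_{c\ni i}(1\wedge X_c)\le O(k)\,e^{(3\xi-2s^2)k}\le e^{-s^2k}.\tag{8}$$
Call $c$ *heavy* if $X_c>1$, and *light* otherwise. Let $B_0$ be the set of variables of heavy clauses. W.h.p. both $|B_0|$ and $\sum_c(1\wedge X_c)$ are at most $2e^{-s^2k}n$.

**An exceptional set.** Choose $\varphi\le1/2$ with $\delta^{-4\varphi}\le e^\xi$. W.h.p. there are at most $e^{-\Omega(k^2)}n$ objects of each of the following kinds.

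1. Variables $i$ with $\sum_{\text{light }c\ni i}X_c>k^2$. By (8) and an exponential moment bound, each variable has this property with probability at most $2e^{-k^2}$.
2. Heavy clauses with no variable private among the heavy clauses. By (8), each clause has this property with probability at most $e^{-s^2k^2}+O_k(1/n)$.
3. Light clauses with at least $\varphi k$ variables in $B_0$. Given the heavy clauses, each light clause has this property with probability at most $2^{k+1}(|B_0|/n)^{\varphi k}$.

The first two counts concentrate by bounded differences, and the third is conditionally binomial. Use all variables of these objects as seeds in Lemma 6(ii), and let $B_1$ be the final set of marked variables. Then $|B_1|\le e^{-\Omega(k^2)}n$. W.h.p. the squared degrees sum to $e^{O(k)}n$. By Cauchy–Schwarz, only $e^{-\Omega(k^2)}n$ clauses meet $B_1$.

**The flow up to time $T$.** We claim that every variable outside $B_0\cup B_1$ stays within $\delta$ of its start. Suppose this has held so far. A light clause not contained in $B_1$ has fewer than $2\varphi k$ variables in $B_0\cup B_1$. Its weight, and its contribution to any $|\dot y_i|$, are therefore at most
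$$\delta^{-4\varphi k-1}\prod_{l\in c}(q_l(y^0)+\delta)^2\le\delta^{-1}e^{-\xi k}X_c/T .$$
So up to time $T$, the light clauses move a variable outside $B_1$ by at most $\delta^{-1}e^{-\xi k}k^2<\delta$ in total. The claim follows by continuity. In particular, $\mathcal H(y(T))\ge b+\varepsilon/2$.

A heavy clause $c$ disjoint from $B_1$ has a variable lying in no other heavy clause. It pushes that variable in a fixed direction at speed at least $w_c$, so $\int_0^Tw_c\le1+\delta$. Summing over all clauses,
$$T\,F(y(T))\le\int_0^TF\le(2+\delta^{-1})\sum_c(1\wedge X_c)+Te^{-\Omega(k^2)}n\le n .$$

**Trapping.** By (G2), some iterate of GD has $F\le2ne^{-(2b+\xi)k}$ and $\mathcal H\ge b+\varepsilon/3$. On the surface $\mathcal H=b+4/\sqrt k$, Lemma 11 gives $F\ge ne^{-2bk-7\sqrt k}$, which is larger. By (G1), the polygonal path through the later iterates never meets this surface. Lemma 11 then gives $F\ge4^{-k}e^{-3\sqrt k}n\ge5^{-k}n$ at all later iterates. Monotonicity gives the same bound at the earlier ones. ∎

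### A.4 Proof of Theorem 4

**Theorem 4 (restated).** *For $m\le2^kn/(11k^2)$, w.h.p. GD from a corner finds a solution within polynomially many iterations if $k=3$, and within $n^{\gamma+o(1)}$ iterations if $k\ge4$.*

*Proof.* By symmetry, start at $y=0$. We use a closure like the one used for WalkSAT in [9]. Starting from the empty set, repeatedly add to $\mathcal L$ any clause whose positive variables all occur in clauses already in $\mathcal L$.

While the variables outside $\mathcal L$ are zero, every clause outside $\mathcal L$ has zero weight and zero gradient. Hence those variables never move, and GD runs separately on each connected component of $\mathcal L$.

**Components are small.** Call a connected set of clauses *supported* if each of its private variables occurs negatively. At every stage of the construction of $\mathcal L$, all components are supported.

Consider a set of $s=O(\ln n)$ clauses whose incidence graph is connected and has $j$ independent cycles. Its repeated variables are specified by $s-1+j$ independent equalities between positions, of which $s-1$ form a spanning tree on the clauses. If the set is supported, all positions outside these equalities are negative. So the expected number of such supported sets is at most
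$$\frac{m^s}{s!}\,s^{s-2}k^{2(s-1)}(ks)^{2j}\Bigl(\frac4{n-k}\Bigr)^{s-1+j}2^{-ks}\le n\Bigl(\frac{4e}{11}\Bigr)^s\Bigl(\frac{5k^2s^2}n\Bigr)^j .$$

Adding a clause merges at most $k$ components. As in [2], a component larger than $s_0$ therefore yields a supported set with size in $(s_0,ks_0+1]$. Since $4e<11$, w.h.p. every component has $O(\ln n)$ clauses and at most one cycle.

**A gradient bound.** Consider a component with $s$ clauses and objective $F_S$, and let $g=\|\nabla F_S\|_\infty$ at a point of the box. Put $\rho=1/\log_2(k-1)$ and $K=3/\rho$. We claim that every clause $c$ of the component with $w_c>0$ satisfies
$$\ln(1/g)\le(\ln(1/w_c)+K)(ks)^\rho.\tag{9}$$

Since $k\ge3$, the clause $c$ has a variable $v$ such that deleting the edge $cv$ cuts off a tree rooted at $v$. Let this tree have $N\le ks$ variables. If $w_c<g$, stop.

Otherwise, $c$ contributes at least $2w_c$ in absolute value to $\partial_vF_S$, and any other clause $c'$ contributes at most $2\sqrt{w_{c'}}$. The children $c_1,c_2,\dots$ of $v$ thus satisfy $\sum_i\sqrt{w_{c_i}}\ge w_c/2$. Order them by decreasing subtree size. Since $\sum_i1/(2i^2)<1$, some $c_i$ has $\sqrt{w_{c_i}}\ge w_c/(4i^2)$. One of its other variables roots a tree with $N'\le N/(i(k-1))$ variables. Move to this clause and variable, and repeat.

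Write $\lambda=\ln(1/w_c)+K$, and let $\lambda'$ be its value after the move. Then
$$\lambda'\le2\lambda+4\ln i\le2i^\rho\lambda=(i(k-1))^\rho\lambda .$$
So $\lambda N^\rho$ never increases. The walk must stop, and it stops at a clause of weight less than $g$. This proves (9).

**Running time.** By (G1), each step lowers $F_S$ by at least $\eta g^2/2$.

Let $k=3$. If an iterate does not round to a solution, some clause has weight at least $4^{-k}$, and (9) gives $g\ge n^{-O(1)}$ for its component. This can happen only polynomially often.

Let $k\ge4$, so that $\rho<1$. While $F_S\ge4^{-k}$, some clause of the component has weight at least $4^{-k}/s$, and (9) gives $g\ge n^{-o(1)}$. After $n^{\gamma+o(1)}$ steps, every component therefore has $F_S<4^{-k}$. ∎

### A.5 Proof of Theorem 5

**Theorem 5 (restated).** *At every positive density and from the stated random starts, GD on $F_\alpha$ with $\alpha>0$, and projected GD on $F^{lin}$, find a solution with probability at most $e^{-\Omega(n)}$.*

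*Proof.* As in analyses of discrete local search [7], we use small subformulas as traps. Choose $L>0$ and $0<\delta\le1/8$ such that an initial $y_i$ lies in $[-L,\frac12-2\delta]$ with positive probability.

A *star* is a connected component of $\Phi$ of the following form. It has one all-negative root clause, whose $k$ variables we call *hubs*. Each hub occurs positively in $M$ further clauses. The other variables of those clauses, the *leaves*, are private and negative. Here $M$ is a large constant.

The expected number of stars whose variables all start in $[-L,\frac12-2\delta]$ is $\Omega(n)$. Changing one clause or one initial value changes this number by $O(k)$. By McDiarmid's inequality, such a star exists with probability $1-e^{-\Omega(n)}$. We show by induction on the steps that its variables stay in $[-L,\frac12)$. Every rounding then violates the root clause. Below, $C$ depends only on $k$ and $L$.

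**Penalized formulation.** A variable of the star is updated by
$$y\leftarrow(1-\eta P)y+2\eta B(1-y),\qquad P=2A+32\alpha(1-y)(1-2y),$$
with $A$ and $B$ as in A.1. For large $n$ we have $0\le\eta P\le1$, so $y$ stays at least $-L$.

A hub has $A\ge\lambda:=M4^{-k}$ and $B(1-y)\le C$. After $t$ steps it therefore satisfies
$$y^t\le\max(y^0,C/\lambda)<\tfrac12,\qquad|y^t|\le C(1-2\eta\lambda)^t+C/\lambda .$$
A leaf is pushed upward in each step by at most $C\eta$ times the square of its hub. This is at most $C\eta(1-2\eta\lambda)^{2t}+C\eta/\lambda^2$.

On $[\frac12-2\delta,\frac12-\delta]$, the penalty pushes the leaf downward by at least $12\alpha\delta\eta$. For large $M$ this cancels the second term. The first term sums to at most $C/\lambda\le\delta/2$, and a single step has length $O(\eta)$. So the leaf never crosses this interval.

**Linear formulation.** The partial derivative at a hub is at least $\lambda':=M2^{-k}-1$. The hub reaches $0$ within $1/(2\eta\lambda')+1$ steps and stays there. Until then each leaf moves by at most $\eta/2$ per step, and afterwards its derivative is zero. For large $M$, each leaf moves by less than $\delta$ in total. ∎
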